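# The Worst-Case Gain from Impartially Trimming an Optimal Coupling

Claude

*Autonomous unpublished manuscript*

**Summary.** The impartially trimmed Wasserstein distance on the line is obtained by coupling two distributions optimally and discarding the proportion $\alpha$ of pairs that lie farthest apart. We ask how much this operation gains, in the worst case, in higher dimension. Fix $\alpha\in(0,1/2]$. For two independent samples of size $n$ from a common distribution on the unit cube, the largest expected trimmed quadratic cost is of order $1/n$ on the line, $1/(\sqrt n\log^2 n)$ in the plane and $1/\sqrt n$ in dimension three. Without trimming it is of order $1/\sqrt n$ in all three cases. For a distribution on the cube and a perturbation of it of size $\varepsilon\le\alpha/2$ in total variation, the worst-case orders are $\varepsilon^2$ on the line, $\varepsilon/\log^2(1/\varepsilon)$ in the plane and $\varepsilon$ in every higher dimension. No regularity is assumed, and the dependence on $\alpha$ is also determined.

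**Keywords:** Impartial trimming, Wasserstein distance, optimal matching, contamination, Morse–Sard theorem, network flows.

## 1. Introduction.

Two samples from the same population should be judged similar, and so should a population and a slightly contaminated copy of it. The $L_2$-Wasserstein distance $\mathcal W_2$ is slow to recognize either situation. If the population has two separated clusters, a fraction of order $n^{-1/2}$ of the observations must be matched across the gap, and these few pairs can dominate the cost. One may hope that discarding the worst pairs removes the difficulty.

Álvarez-Esteban et al. (2008), building on Munk and Czado (1998), introduced a measure of dissimilarity which does discard them. For distribution functions $F,G$ on the line it is

$$\tau_\alpha(F,G)=\frac1{1-\alpha}\inf_{\ell(A)=1-\alpha}\int_A\big(F^{-1}(t)-G^{-1}(t)\big)^2dt, \tag{1}$$

where $\ell$ is Lebesgue measure on $(0,1)$. Under smoothness and integrability conditions, they showed that $\tau_\alpha(F_n,F)$ is of order $1/n$. A distinctive feature of (1) is the order of the operations: the distributions are first coupled optimally, and the coupling is then trimmed. This makes sense in $\mathbb R^d$, and raises the question studied here. *Does trimming the optimal coupling improve on $\mathcal W_2^2$ for every distribution, and by how much?*

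On the line a short argument shows that the worst-case rate is squared. In dimension three nothing is gained. Our main result is that in the plane there is always a gain over the worst-case rate, and that the gain which can be guaranteed is exactly a factor of order $\log^2 n$. Thus the median edge of the optimal matching of two planar samples can be as long as $n^{-1/4}/\log n$, and in expectation no longer.

Later work on trimming has mostly reversed the order, trimming the marginals freely and then solving a new transportation problem (Álvarez-Esteban et al. (2011, 2012)). For that problem del Barrio and Matrán (2013) obtained the rate $n^{-1/d}$ for the distance, with uniform samples. Such bounds do not apply to (1), where the discarded points have already influenced the matching of the others. Sharp results on untrimmed planar matchings, from Ajtai et al. (1984) to Ambrosio et al. (2021) and Goldman et al. (2023), concern regular densities. For arbitrary distributions the best bound known to us is that of Fournier and Guillin (2015): if $P_n,Q_n$ are the empirical measures of two samples from a probability on $[0,1]^d$, then

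$$E\,\mathcal W_2^2(P_n,Q_n)\le Cn^{-1/2},\qquad d\le3. \tag{2}$$

A two-point distribution attains this order. Studies of the robustness of transport maps have dealt with breakdown points (Avella-Medina and González-Sanz (2024), Paindaveine and Passeggeri (2024)) and with influence functions (González-Sanz et al. (2026)).

The dimension enters through the Morse–Sard theorem. Differences of convex functions in the plane have a null set of critical values, by a theorem of Landis (see Bourgain et al. (2013)). Altaf and Csörnyei (2025) used isoperimetry to determine which moduli of continuity force a null image, and our Lemma A.2 is a finite-scale statement of the same kind. Our examples belong to the family of arcs of Whitney (1935), Besicovitch and Schoenberg (1961) and Assouad (1983); see also Naor and Ren (2026). We prove the versions we need, but claim no novelty for these geometric ingredients. The main new step is probabilistic. It controls the mass that a random optimal coupling carries along such arcs, although the arcs depend on the data.

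Section 2 states the results. Section 3 presents the least favourable example, which gives all the lower bounds. The upper bounds are proved in the Appendix.

## 2. Worst-case rates for trimmed optimal couplings.

Following Álvarez-Esteban et al. (2008), a probability $\pi^*$ is an $\alpha$-trimming of a probability $\pi$ if $\pi^*\le\pi/(1-\alpha)$. We write $\mathcal T^\alpha(\pi)$ for the set of these trimmings.

**DEFINITION 2.1.** *Let $P,Q$ be probabilities on $\mathbb R^d$ with finite second moments, and let $\pi$ be an optimal coupling of them for the cost $|x-y|^2$. Its impartially trimmed cost is*

$$\tau_\alpha(\pi)=\min_{\pi^*\in\mathcal T^\alpha(\pi)}\int|x-y|^2d\pi^*.$$

On the line $\pi$ is the quantile coupling and we recover (1). In any dimension a trimming of $\pi$ is an optimal coupling of its marginals. Hence $\tau_\alpha(\pi)$ is the squared Wasserstein distance between trimmings of $P$ and $Q$ that follow a common pattern. Conditioning on a set shows that, for $\alpha\le1/2$,

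$$\tau_\alpha(\pi)\le2\int_B|x-y|^2d\pi\qquad\text{whenever }\pi(B)\ge1-\alpha. \tag{3}$$

Let $P_n,Q_n$ be the empirical measures of two independent i.i.d. samples of size $n$ from $P$. Let $\pi_n$ be any measurable choice of optimal coupling of them, and put $T_{n,n,\alpha}=\tau_\alpha(\pi_n)$. The letter $C$, and the constants implicit in $\asymp$, depend only on $d$. For $0<t\le1/2$ set

$$\omega_1(t)=t,\qquad \omega_2(t)=\frac1{\log^2(1/t)},\qquad\omega_d(t)=1\quad(d\ge3).$$

**THEOREM 2.2.** *Let $d\in\{1,2,3\}$ and $2/\sqrt n\le\alpha\le1/2$. Then*

$$\sup_P E\,T_{n,n,\alpha}\asymp\frac1{\sqrt n}\,\omega_d\Big(\frac1{\alpha\sqrt n}\Big),$$

*where $P$ ranges over all probabilities on $[0,1]^d$.*

**COROLLARY 2.3.** *Let $\mathrm{med}_n$ be the lower median of $|x-y|$ under $\pi_n$, and let $n\ge64$. Then $\sup_PE\,\mathrm{med}_n$, over the same class, is of order $n^{-1/2}$ for $d=1$, $n^{-1/4}/\log n$ for $d=2$, and $n^{-1/4}$ for $d=3$.*

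The next result shows that sampling error acts exactly like contamination of size $n^{-1/2}$. We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**THEOREM 2.4.** *Let $d\ge1$ and $0<2\varepsilon\le\alpha\le1/2$. Then*

$$\sup\tau_\alpha(\pi)\asymp\varepsilon\,\omega_d(\varepsilon/\alpha).$$

*The supremum is over the optimal couplings $\pi$ of a probability $P$ on $[0,1]^d$ and a probability $Q$ on $\mathbb R^d$ with finite second moment and $d_{TV}(P,Q)\le\varepsilon$.*

The planar case of Theorem 2.2 rests on the following estimate. It says that short pairs can never account for more than a small part of the worst-case cost (2).

**THEOREM 2.5.** *For every probability $P$ on $[0,1]^2$, every $n\ge1$ and every $0<s<1$,*

$$E\int\min(|x-y|^2,s^2)\,d\pi_n\le\frac{C}{\sqrt n\,\log^2(1/s)}.$$

To see where the logarithm comes from, note that mass moves upwards through the level sets of a Kantorovich potential. Short moves start at almost critical points, and in the plane these occupy few levels. Under contamination at most $\varepsilon$ units of mass cross each level, and Theorem 2.4 follows. Under sampling the level sets are random, and the $n^{-1/2}$ fluctuation of a fixed set says nothing about them. We compare the optimal coupling with the solutions of auxiliary problems, in which a shortcut is opened between two fixed squares. The traffic through a shortcut has bounded differences, and the symmetry between the samples centres it.

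**REMARK 2.6.** These are worst-case rates, and the least favourable distribution depends on $n$ and $\alpha$. We treat only equal sample sizes, because the planar proof exchanges the two samples.

## 3. Example.

Trimming is ineffective when mass is relayed along a long chain of points, each passing a little to the next. The chain must fit in the cube without offering shortcuts.

**PROPOSITION 3.1.** *For $d\ge1$ and $m\ge2$ there are $z_0,\dots,z_m\in[0,1]^d$ and $\rho>0$, with $\rho^2\ge\omega_d(1/m)/(Cm)$, such that $|z_{i+1}-z_i|\ge\rho$ for all $i$ and*

$$|z_j-z_i|^2>\sum_{l=i}^{j-1}|z_{l+1}-z_l|^2\qquad\text{whenever }j\ge i+2. \tag{4}$$

PROOF. For $d=1$ take $z_i=i/m$. The case $d>3$ follows from $d=3$, so let $d\in\{2,3\}$.

Order the grid $\{0,\dots,2^K-1\}^d$ along a Hilbert curve (Butz (1971)). Consecutive points are neighbours, and each dyadic cube of order $k$, with $2^k$ points per side, is visited in a single run. Stretch every axis so that the gap between the coordinates $a-1$ and $a$ has width $w_j=\lceil2^{dj/2}\rceil$, where $2^j$ is the largest power of 2 dividing $a$. We obtain a polygon with axis-parallel edges in a cube of side

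$$D=\sum_{j<K}2^{K-1-j}w_j\le\begin{cases}K2^K,&d=2,\\ C2^{3K/2},&d=3.\end{cases}$$

The length $\lambda_k$ of the polygon within a dyadic cube of order $k$ satisfies $\lambda_{k+1}=2^d\lambda_k+(2^d-1)w_k$. Hence $\lambda_k\le C2^{dk}$. If the smallest dyadic cube containing two vertices has order $k+1$, they are separated by a gap of width $w_k$, and the arc between them has length at most $\lambda_{k+1}\le Cw_k^2$. So the arc length between two vertices is at most $C$ times their squared distance.

Now let $z,z'$ lie on different edges, and put $\delta=\|z-z'\|_\infty$. We claim that each is within $\delta$ of an endpoint of its edge. Otherwise one of them lies inside a gap of width $w_j$, at distance more than $\delta$ from both sides, and the other lies in the same gap. Their edges are then parallel and less than $w_j$ apart, so they join the same two dyadic cubes of order $j$. This is impossible, since each cube is visited in a single run.

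It follows that $\operatorname{arc}(z,z')\le2|z-z'|+C|z-z'|^2$ for all points of the polygon. After magnification by a fixed integer $H\ge2C$,

$$\operatorname{arc}(z,z')\le2|z-z'|+\tfrac12|z-z'|^2. \tag{5}$$

Consider the sequences of integer points of the polygon that lead from its first point to its last. Choose one minimizing the sum of squared steps and, subject to this, the number of points. It satisfies (4), and its steps have length at least 1. Each step $(z,z')$ has $|z-z'|^2\le\operatorname{arc}(z,z')$, since it could be replaced by unit steps along the polygon. By (5), $|z-z'|\le4$ and $\operatorname{arc}(z,z')\le16$. There are therefore at least $(2^{dK}-1)/16$ steps.

Take the least $K$ for which this number is at least $m$, keep the first $m$ steps, and rescale by $\rho=1/(HD)$. □

### 3.1. Lower bounds

Let two probabilities on the chain have cumulative masses $F(i),G(i)$, with $F(-1)=0$, and suppose that

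$$F(i-1)\le G(i)\le F(i),\qquad0\le i<m. \tag{6}$$

There is a coupling that moves mass $F(i)-G(i)$ from $z_i$ to $z_{i+1}$ and leaves the rest in place. By (4), every coupling costs at least $\sum_i|z_{i+1}-z_i|^2(F(i)-G(i))$, with equality only for this one. It is thus the unique optimal coupling $\pi$, and

$$\tau_\alpha(\pi)\ge\rho^2\Big(\sum_{i<m}\big(F(i)-G(i)\big)-\alpha\Big). \tag{7}$$

Take $m=\lceil3\alpha/(2\varepsilon)\rceil$. Then $3\alpha/2\le m\varepsilon\le2\alpha\le1$, so that $\alpha\rho^2\ge\varepsilon\,\omega_d(\varepsilon/\alpha)/C$.

For Theorem 2.4, put $F(i)=(i+1)\varepsilon$ and $G(i)=i\varepsilon$ for $0\le i<m$. The two probabilities are at total variation distance $\varepsilon$, and (7) gives $\tau_\alpha(\pi)\ge\alpha\rho^2/2$.

For Theorem 2.2, set $\varepsilon=n^{-1/2}$. Let $P$ have cumulative masses $1/8+i\varepsilon\in[1/8,7/8]$ for $0\le i<m$. The empirical cumulative masses are the values at these points of two independent uniform empirical distribution functions $U_n,V_n$. Consider the event that

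$$0.8\,\varepsilon<U_n(t)-t<0.9\,\varepsilon,\qquad|V_n(t)-t|<0.1\,\varepsilon\qquad\text{for all }t\in[1/8,7/8].$$

The Brownian bridge has full support in $C[1/8,7/8]$. By Donsker's theorem, the probability of this event is therefore bounded below for $n\ge n_0$, an absolute constant. On the event, (6) holds and the moved mass is at least $0.7m\varepsilon\ge1.05\alpha$. Hence $T_{n,n,\alpha}\ge\alpha\rho^2/20$. With $\alpha=1/2$ we also get $\mathrm{med}_n\ge\rho$.

For $n<n_0$, take $P$ uniform on two points at distance 1. With probability at least $4^{-n}$, every pair is matched at distance 1. This completes all the lower bounds.

**REMARK 3.2.** The lower bound in Theorem 2.2 persists over smooth positive densities. For fixed $n$, approximate $P$ weakly and realize the samples so that they converge almost surely. On the events above the limiting optimal coupling is unique, so the trimmed costs converge, and Fatou's lemma applies.

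## Appendix.

We write $\mathcal W_c(\mu,\nu)$ for the optimal transportation cost with cost function $c$. All our costs are continuous and symmetric, and satisfy $\frac12|x-y|^2\le c(x,y)\le|x-y|^2$.

For a $c$-optimal coupling $\pi$ on a compact set, Kantorovich duality (Villani (2009), Theorem 5.10) provides continuous functions $u,v$ with

$$v(y)-u(x)\le c(x,y)\ \text{ everywhere, with equality on }\operatorname{supp}\pi. \tag{8}$$

In particular $v\le u$, so

$$u(y)\ge u(x)+c(x,y),\qquad(x,y)\in\operatorname{supp}\pi. \tag{9}$$

Given $r>0$, call a pair $(x,y)\in\operatorname{supp}\pi$ *short* if $|x-y|\le r$. For any $x'$, (8) gives $u(x')\ge v(y)-c(x',y)\ge u(x)-|x'-y|^2$. Hence

$$|u(x)-u(x')|\le(|x-x'|+r)^2\qquad\text{if $x,x'$ are initial points of short pairs.} \tag{10}$$

**Proof (of Theorem 2.4, upper bound).** Let $\pi'$ be the restriction of $\pi$ to $[0,1]^d\times[0,1]^d$. It has mass at least $1-\varepsilon\ge1-\alpha/2$, and it is optimal between its marginals $P'\le P$ and $Q'=Q|_{[0,1]^d}$. These have equal mass, and $P'(A)-Q'(A)\le\varepsilon$ for every Borel subset $A$ of the cube. Thus $|P'(A)-Q'(A)|\le\varepsilon$. Leaving their common mass in place shows that

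$$\int|x-y|^2d\pi'\le d\varepsilon. \tag{11}$$

By (3), this settles $d\ge3$, and also $d=2$ when $\alpha\le16\varepsilon$.

For $d=1$ the coupling $\pi'$ is monotone, so $\int|x-y|\,d\pi'=\int_0^1|P'[0,t]-Q'[0,t]|\,dt\le\varepsilon$. The pairs with $|x-y|>2\varepsilon/\alpha$ have $\pi'$-mass at most $\alpha/2$. Then (3) gives $\tau_\alpha(\pi)\le4\varepsilon^2/\alpha$.

For $d=2$ and $\alpha>16\varepsilon$, take $r^2=4\varepsilon/\alpha$. By (11), the pairs that are not short have $\pi'$-mass at most $\alpha/2$. Let $u$ be the potential of $\pi'$. By (9), for every level $t$,

$$\pi'\{u(x)\le t<u(y)\}=Q'\{u>t\}-P'\{u>t\}\le\varepsilon.$$

Let $E$ be the set of initial points of short pairs. For a short pair, the interval $[u(x),u(x)+|x-y|^2)$ lies in both $[u(x),u(y))$ and $u(E)+[0,r^2]$. Fubini's theorem, (10) and Lemma A.2 below give

$$\int_{|x-y|\le r}|x-y|^2d\pi'\le\varepsilon\,\ell\big(u(E)+[0,r^2]\big)\le\frac{C\varepsilon}{\log^2(1/r)}.$$

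The result follows from (3). □

**Proof (of Theorem 2.2 and Corollary 2.3, upper bounds).** For $d=3$ use (2).

For $d=1$, let $W=\int|x-y|\,d\pi_n=\int_0^1|F_n-G_n|$, where $F_n,G_n$ are the empirical distribution functions. Then $EW^2\le1/(2n)$. Applying (3) with $B=\{|x-y|\le W/\alpha\}$ gives $T_{n,n,\alpha}\le2W^2/\alpha$.

For $d=2$, let $V=\mathcal W_2^2(P_n,Q_n)$. Changing one observation changes $V$ by at most $2/n$. The Efron–Stein inequality and (2) therefore give $EV^2\le C/n$. Put $s=(\alpha\sqrt n)^{-1/4}$. If $\pi_n\{|x-y|>s\}\le\alpha$, we apply (3). Otherwise $V>\alpha s^2$, and $T_{n,n,\alpha}\le V\le V^2/(\alpha s^2)$. Thus

$$E\,T_{n,n,\alpha}\le2E\int\min(|x-y|^2,s^2)\,d\pi_n+\frac{Cs^2}{\sqrt n},$$

and Theorem 2.5 gives the bound.

The corollary follows from $T_{n,n,1/4}\ge\mathrm{med}_n^2/3$. □

**Proof (of Theorem 2.5).** Put $r=\sqrt s$ and $N=\log_2(1/r)$. By (2), we may assume that $N$ exceeds a large absolute constant.

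*Step 1: perturbing the cost.* Define

$$c_0(x,y)=|x-y|^2,\qquad g(x,y)=\frac{s^2|x-y|^2}{s^2+|x-y|^2},\qquad c=c_0-\tfrac12g.$$

Then $\frac12c_0\le c\le c_0$. The first and second derivatives of $c$ are bounded on the square uniformly in $s$, and

$$\tfrac12\min(c_0,s^2)\le g\le c_0\,I_{\{|x-y|\le r\}}+r^2c_0. \tag{12}$$

For any marginals, let $\pi^0$ be optimal for $c_0$ and $\pi$ optimal for $c$. Using each as a competitor for the other cost gives

$$\int g\,d\pi^0\le2(\mathcal W_{c_0}-\mathcal W_c)\le\int g\,d\pi. \tag{13}$$

The middle term involves only optimal values, which allows us to modify the marginals.

*Step 2: simplifying the marginals.* Divide the unit square into $k^2$ equal squares $R$, where $k=\lceil N^4\rceil$. Put $\tilde P_n=\sum_RP_n(R)P(\cdot\,|R)$, and define $\tilde Q_n$ likewise.

For both costs, the dual problem can be restricted to pairs with $u,-v\in\mathcal F$. Here $\mathcal F$ is the class of $C$-Lipschitz functions $f$ on the square with $|f|\le C$ and $f+C|x|^2$ convex. By Bronshtein (1976), the logarithm of the $\eta$-covering number of $\mathcal F$ in the uniform norm is at most $C/\eta$. This use of entropy for empirical transport costs follows Chizat et al. (2020).

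Let $\Pi f$ be the conditional $P$-expectation of $f$ given the partition. Then $|f-\Pi f|\le C/k$ almost surely, and

$$\int f\,d(P_n-\tilde P_n)=\int(f-\Pi f)\,d(P_n-P).$$

Dudley's entropy bound (van der Vaart and Wellner (1996), Section 2.14) yields

$$E\sup_{f\in\mathcal F}\Big|\int f\,d(P_n-\tilde P_n)\Big|\le\frac C{\sqrt n}\int_0^{C/k}\eta^{-1/2}d\eta\le\frac C{\sqrt{kn}}.$$

The same holds for $Q_n$. Now round $\tilde P_n,\tilde Q_n$ to a fixed finite grid $Z$ of mesh at most $(kn)^{-1/2}$, obtaining $\mu,\nu$. Replacing $(P_n,Q_n)$ by $(\mu,\nu)$ changes each of the two optimal costs by at most $C/\sqrt{kn}\le C/(N^2\sqrt n)$ in mean.

The pair $(\mu,\nu)$ takes finitely many values and has three further properties:

(a) $(\mu,\nu)$ and $(\nu,\mu)$ have the same law.

(b) Changing one observation changes one of $\mu,\nu$ by at most $1/n$ in total variation, and leaves the other unchanged.

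(c) $E\,d_{TV}(\mu,\nu)\le\frac12\sum_R\sqrt{2P(R)/n}\le k/\sqrt n$.

From now on $\pi$ is a $c$-optimal coupling of $\mu$ and $\nu$, with potentials $u,v$ on $Z$. We have $\int c_0\,d\pi\le4d_{TV}(\mu,\nu)$, and $r^2k\le C/N^2$. By (12), (13) and (c), it suffices to prove

$$E\int_{|x-y|\le r}|x-y|^2d\pi\le\frac C{N^2\sqrt n}. \tag{14}$$

*Step 3: paths.* View the off-diagonal part of $\pi$ as a flow on $Z$. It has no directed cycles, by (9). The flow decomposition theorem (Ahuja et al. (1993), Section 3.5) writes it as a sum of simple paths $\gamma=(x_0,x_1,\dots)$ with weights $\Gamma(\gamma)>0$, where

$$\sum_\gamma\Gamma(\gamma)=d_{TV}(\mu,\nu).$$

Let $E_\gamma$ be the set of initial points of the short steps of $\gamma$. Let $m_\gamma$ be the measure giving mass $|x_{i+1}-x_i|^2$ to each $x_i\in E_\gamma$. The integral in (14) equals $\sum_\gamma\Gamma(\gamma)m_\gamma(E_\gamma)$.

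By (9), the intervals $[u(x_i),u(x_i)+c(x_i,x_{i+1}))$ along a path are disjoint. Hence (10) and Lemma A.2 give, for every square $A$ of side $L\ge r^{1/4}$,

$$m_\gamma(A)\le2\,\ell\big(u(E_\gamma\cap A)+[0,r^2]\big)\le\sigma L^2,\qquad\sigma:=C/N^2. \tag{15}$$

Let $A,B$ be disjoint squares of the same side $L\ge r$. We say that $\gamma$ *links $A$ to $B$* if there are $i<j$ with

$$x_i\in A\cap E_\gamma,\qquad x_j\in B\cap E_\gamma,\qquad\sum_{l=i}^{j-1}|x_{l+1}-x_l|^2\ge72L^2. \tag{16}$$

Write $\Phi_{AB}$ for the total weight of these paths, and set $\Phi_{AA}=0$. Lemma A.1 below shows that $E\Phi_{AB}\le40/\sqrt n$ for fixed $A,B$. It remains to show that a path with a large short cost links many pairs of squares.

*Step 4: counting links.* Put $J=\lfloor\sqrt N/2\rfloor$ and $M=2^J$. For $0\le q\le J$, let $\mathcal D_q$ be the partition of the unit square into squares of side $L_q=M^{-q}$. Note that $L_q\ge r^{1/4}$.

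For $q\ge1$, call an ordered pair of squares of $\mathcal D_q$, possibly equal, a *sibling pair* if both lie in the same square of $\mathcal D_{q-1}$. There are $M^2L_q^{-2}$ such pairs. Fix $\gamma$, and let $\phi_q(\gamma)$ be the proportion of sibling pairs $(A,B)$ such that $\gamma$ links $A$ to $B$.

Call $A\in\mathcal D_q$ *light* if $m_\gamma(A)<L_q^2/M$. Let $E'$ consist of the points of $E_\gamma$ that lie in no light square of any of the $J+1$ partitions. Call a square *occupied* if it meets $E'$, and let $a_q$ be the total area of the occupied squares of $\mathcal D_q$. Then $1\ge a_0\ge\dots\ge a_J$, and (15) gives

$$m_\gamma(E_\gamma)\le\sigma a_J+(J+1)/M. \tag{17}$$

Assume for now that $a_J\ge2^{-J/2}$. Let $\theta_R$ be the proportion of occupied children of $R\in\mathcal D_{q-1}$. By the Cauchy–Schwarz inequality, the proportion of sibling pairs with both members occupied is

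$$\sum_RL_{q-1}^2\theta_R^2\ge a_q^2/a_{q-1}.$$

Few of these pairs fail to be linked. Indeed, fix an occupied $A\in\mathcal D_q$ and a point $x_i\in A\cap E_\gamma$. Suppose that $B\ne A$ is occupied and that $\gamma$ links neither $A$ to $B$ nor $B$ to $A$. Then every point of $B\cap E_\gamma$ is separated from $x_i$, along $\gamma$, by steps whose squares sum to less than $72L_q^2$. All such points together have $m_\gamma$-mass at most $144L_q^2+r^2\le145L_q^2$. Occupied squares are not light, so there are at most $145M$ such squares $B$. Allowing also for $B=A$, we obtain

$$2\phi_q(\gamma)\ge a_q^2/a_{q-1}-146/M.$$

Since $a_J\ge2^{-J/2}$, at least half of the indices $q\in\{1,\dots,J\}$ satisfy $a_q\ge a_{q-1}/2$. For these, $a_q^2/a_{q-1}\ge a_J/2$. Averaging over $q$, we find that, with or without the assumption on $a_J$,

$$a_J\le\frac8J\sum_{q=1}^J\phi_q(\gamma)+\frac{584}M+2^{-J/2}.$$

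Together with (17), this gives

$$m_\gamma(E_\gamma)\le\frac{8\sigma}J\sum_{q=1}^J\phi_q(\gamma)+C2^{-J/2}.$$

Now $\sum_\gamma\Gamma(\gamma)\phi_q(\gamma)$ is the average of $\Phi_{AB}$ over the deterministic set of sibling pairs. By Lemma A.1 and (c),

$$E\sum_\gamma\Gamma(\gamma)m_\gamma(E_\gamma)\le\frac{320\,\sigma}{\sqrt n}+\frac{Ck2^{-J/2}}{\sqrt n}\le\frac C{N^2\sqrt n}.$$

This is (14). □

**LEMMA A.1.** *In the setting of Steps 2 and 3, $E\Phi_{AB}\le40/\sqrt n$ for any fixed disjoint squares $A,B$ of the same side $L\ge r$.*

PROOF. Let $p_A$ be the centre of $A$, and put $c_A(x)=2|x-p_A|^2+8L^2$. Define $c_B$ likewise. Then $c_A\le9L^2$ on $A$, and $c(x,z)\le c_A(x)$ whenever $|z-p_A|\le2L$.

The transportation problem is a minimum cost flow problem. It has a supply node and a demand node for each point of $Z$, and arcs $x\to y$ of cost $c(x,y)$. Add two nodes $a,b$, with neither supply nor demand, and the arcs

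$$x\to a\ \text{ of cost }c_A(x),\qquad a\to b\ \text{ of cost }0,\qquad b\to y\ \text{ of cost }c_B(y).$$

Let $\mathcal W_{AB}$ be the new optimal cost, and let $t_{AB}$ be the least flow on $a\to b$ among the optimal solutions. Define $\mathcal W_{BA}$ and $t_{BA}$ by exchanging $A$ and $B$. We first prove that

$$\Phi_{AB}\le20\,|t_{AB}-t_{BA}|. \tag{18}$$

We may assume $\Phi_{AB}>0$. For each linking path choose $i,j$ as in (16), and call the sum there $\Lambda_\gamma$. Remove its weight from the steps between $x_i$ and $x_j$. Send that weight instead along $x_i\to a\to b\to x_j$, and along the diagonal arcs $x_l\to x_l$ for $i<l<j$. The resulting flow is feasible, and the saving per unit weight is at least $\Lambda_\gamma/2-18L^2\ge\Lambda_\gamma/4$. With $\Lambda=\min_\gamma\Lambda_\gamma$,

$$\mathcal W_c-\mathcal W_{AB}\ge\Phi_{AB}\Lambda/4. \tag{19}$$

Now take a path attaining $\Lambda$, and put $\Delta=u(x_j)-u(x_i)>0$. For $i\le l<j$, (8) gives

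$$u(x_{l+1})\le v(x_{l+2})\le u(x_l)+2|x_{l+1}-x_l|^2+2|x_{l+2}-x_{l+1}|^2.$$

The step from $x_j$ is short, so summation yields $\Delta\le4\Lambda+2r^2\le5\Lambda$.

The step from $x_i$ is also short, so $|x_{i+1}-p_A|\le2L$. For all $x,y\in Z$ we therefore have

$$u(x_i)-u(x)\le v(x_{i+1})-u(x)\le c_A(x),\qquad v(y)-u(x_j)\le c_B(y).$$

Thus the route $x\to a\to b\to y$ costs at least $v(y)-u(x)-\Delta$. A direct arc costs at least $v(y)-u(x)$. Integrating against an optimal flow with least traffic on $a\to b$ gives

$$\mathcal W_{AB}\ge\mathcal W_c-t_{AB}\Delta.$$

With (19), this shows $\Phi_{AB}\le20t_{AB}$.

In the problem with $A$ and $B$ exchanged, the same argument shows that a route through the shortcut costs at least $v(y)-u(x)+\Delta$. Hence $\pi$ is still optimal there, and $t_{BA}=0$. This proves (18).

Next, $t_{AB}$ changes by at most $\delta$ when $\mu$ is replaced by $\mu'$ with $d_{TV}(\mu,\mu')=\delta$. This is a classical property of network flows (Granot and Veinott (1985)), and we include the argument. Let $f$ be an optimal flow for $(\mu,\nu)$ attaining $t_{AB}$, and let $f'$ be optimal for $(\mu',\nu)$. Flow decomposition gives $f'-f=p+p^\circ$, where $p$ is a sum of paths of total weight $\delta$ and $p^\circ$ is a circulation. On each arc, both agree in sign with $f'-f$.

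Then $f+p$ is feasible for $(\mu',\nu)$, and $f+p^\circ$ is feasible for $(\mu,\nu)$. Their costs add up to those of $f$ and $f'$, so both are optimal. Since $|p|\le\delta$ on every arc, $t_{AB}(\mu',\nu)\le t_{AB}(\mu,\nu)+\delta$. The reverse inequality, and the statements for $\nu$ and for $t_{BA}$, follow in the same way.

Finally, reversing all arcs shows that $t_{AB}(\mu,\nu)=t_{BA}(\nu,\mu)$. By (a), the variable $t_{AB}-t_{BA}$ has mean zero. By (b), it changes by at most $2/n$ when one of the $2n$ observations is changed. The Efron–Stein inequality bounds its variance by $4/n$, and (18) gives the result. □

**LEMMA A.2.** *Let $E$ be a subset of a square of side $L$, and let $0<r\le L/2$. If $u:E\to\mathbb R$ satisfies $|u(x)-u(x')|\le(|x-x'|+r)^2$ for all $x,x'\in E$, then*

$$\ell\big(u(E)+[0,r^2]\big)\le\frac{CL^2}{\log^2(L/r)}.$$

PROOF. By scaling, take $r=1$. Choose a maximal 9-separated set of values $u(z_1)<\dots<u(z_m)$. The measure to be bounded is at most $19m$, and

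$$|z_i-z_j|\ge2\sqrt{|i-j|}.$$

If $m\le L$ the result is immediate. Otherwise it suffices to prove $m\log^2m\le CL^2$. Comparing $z_1$ with $z_m$ already gives $L\ge\sqrt m$.

Let $V_i$ be the Voronoi cell of $z_i$ in the concentric square of side $3L$, and let $a_i$ be its area. For an edge $e$ of $V_i$, let $h_e$ be the distance from $z_i$ to the line containing $e$. Then $h_e^2\ge|i-j|$ if $e$ is shared with $V_j$, and $h_e^2\ge m$ if $e$ is on the outer boundary. Moreover $a_i=\frac12\sum_eh_e|e|\ge1$. Put

$$y_k(i)=\frac12\sum_{e\subset\partial V_i}h_e|e|\min\Big(\frac{2^k}{h_e},\frac{h_e}{2^k}\Big),\qquad\text{so that}\qquad\sum_ky_k(i)\le4a_i.$$

For $4^k\le m$, let $b_k$ be the least average of $a_i$ over a block of $4^k$ consecutive indices.

Take such a block $I$, with $k\ge1$, and set

$$\psi(i)=\min\{1,4^{1-k}\operatorname{dist}(i,\mathbb Z\setminus I)\},\qquad f=\sum_i\psi(i)I_{V_i}.$$

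Since $\psi=1$ on the middle half of $I$, we have $\|f\|_2\ge2^{k-1}\sqrt{b_{k-1}}$. The jump of $f$ across an edge $e$ is at most $\min(1,4^{1-k}h_e^2)$. So the total variation of $f$ satisfies $\|Df\|\le8\cdot2^{-k}\sum_{i\in I}y_k(i)$. The isoperimetric inequality, in the form $\|f\|_2\le\|Df\|/(2\sqrt\pi)$, then gives

$$4^{-k}\sum_{i\in I}y_k(i)\ge\tfrac16\sqrt{b_{k-1}}.$$

Split a block of $4^K$ indices into blocks of $4^k$, and sum these inequalities over $k=1,\dots,K$. We obtain

$$b_K\ge\frac1{24}\sum_{k<K}\sqrt{b_k}.$$

As $b_0\ge1$, induction gives $b_K\ge(K+1)^2/96^2$. For $4^K\le m<4^{K+1}$ we conclude that $9L^2\ge4^Kb_K\ge m\log^2m/C$. □
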